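\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand\bit[1]{\textit{\textbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Equilibrium Existence and Uniqueness in a Common-Pool Resource Game for Heterogeneous Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Common-Pool Resource (CPR) game of Gupta, Bopardikar and Srivastava, in which heterogeneous agents divide their time between servicing and reviewing tasks. Under their concavity and participation assumptions, we give a short, self-contained proof of their main result, that the game has exactly one Pure Nash Equilibrium (PNE). The proof uses first derivatives and the intermediate value theorem. Under the same assumptions, we show that sequential best responses converge whenever every agent moves infinitely often, and we recover two of their three inefficiency bounds. The third, on the price of anarchy, is false as stated in their arXiv version, and simultaneous best responses can cycle. We exhibit both failures in one example and prove a corrected bound, whose linear growth in the team size is unavoidable.
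\end{abstract}

\begin{IEEEkeywords}
Aggregative game, Best response dynamics, CPR game, PNE, Price of anarchy, Replacement function.
\end{IEEEkeywords}

\section{Introduction}

A team produces reliable work when its members check one another's output. Checking takes time away from a member's own tasks, so self-interested members do it only if it is rewarded. A designer who offers such rewards needs to know that they lead to one predictable outcome, and how good that outcome is.

Gupta, Bopardikar and Srivastava~\cite{gupta} model this situation as a CPR game. Their main result, on which their analysis of dynamics and efficiency rests, is that the game has a unique PNE under three assumptions, recalled below as (A1)--(A3)~\cite[Theorems~1 and~2]{gupta}. For existence, they classify the best responses, prove continuity by a case analysis and Berge's maximum theorem, and apply Brouwer's fixed point theorem. For uniqueness, they compare two equilibria in six steps, first by their sets of active players and then by their aggregates.

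That argument follows the analysis of fragile CPR games by Hota, Garg and Sundaram~\cite{hota16}, who also give an existence proof through the theory of strategic substitutes~\cite{dubey}. The ratio of a player's incentive to its slope, and the monotonicity of this ratio, are central in~\cite{hota16,hota18,gupta}, and we use them too. Hota and Sundaram~\cite{hota18} note, after obtaining a PNE from Brouwer's theorem, that its aggregate is the sum of these ratios over the active players.

A classical alternative is to express each player's action as a function of the total action, her own included, and solve one scalar equation. This technique is due to Selten~\cite{selten} and to Szidarovszky and Yakowitz~\cite{sy}. Cornes and Hartley~\cite{ch05,ch07} develop it for aggregative games, and we borrow their term \emph{replacement function}. In the classical Cournot setting, concave payoffs make the first-order conditions sufficient. In the present game the payoffs are not even quasi-concave, and the first-order conditions always have a solution that is not a PNE (Remark~\ref{rem:foc}).

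Two observations make the technique work here. Assumption (A3) forces a best-responding player to review at full capacity whenever the resulting total is on the rising side of the expected return. The ratio above therefore extends to a continuous non-increasing replacement function on the whole half-line. Furthermore, it is enough to check that the resulting equation is \emph{necessary} for a best response: a best response exists and the equation has at most one solution, so sufficiency is automatic. We thus need neither Brouwer's nor Berge's theorem, nor continuity of best responses, second-order conditions, or a comparison of supports. No result from game theory is invoked.

This work makes three contributions, all under (A1)--(A3). First, we give the short proof of existence and uniqueness (Section~\ref{sec:pne} and Appendix~\ref{app:pne}). Second, we use the same replacement functions to prove convergence of sequential best responses when every player moves infinitely often (Section~\ref{sec:conv}). Third, we recover the bounds of~\cite[Theorem~3]{gupta} on review rate and latency, refute its bound on the Price of Anarchy (PoA), and prove a corrected one (Sections~\ref{sec:social} and~\ref{sec:example}). All references to statements in~\cite{gupta} are to the arXiv version.

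\section{Background and Problem Formulation}

We recall the model of~\cite{gupta} and then rescale it.

\subsection{Problem Description}

Each player $i\in\mathcal N=\{1,\dots,N\}$ has a maximum service rate $\mu_i^S>0$ and a maximum review rate $\mu_i^R>0$. Put $h_i=\mu_i^S/\mu_i^R$ and $a_i=1+h_i$, and number the players so that $h_1\le\dots\le h_N$. Player $i$ picks a review rate $\lambda_i^R\in[0,\mu_i^R]$ and uses her remaining time to service tasks at rate $\mu_i^S-h_i\lambda_i^R$. Write $\mu_T^S=\sum_i\mu_i^S$ and $\lambda_T^R=\sum_i\lambda_i^R$. The total service rate exceeds the total review rate by the slackness
\[
x=\mu_T^S-\sum_{i}a_i\lambda_i^R .
\]

A serviced task pays $r^S>0$. A reviewed task pays $r^R(x)$ with probability $1-p(x)$, and nothing otherwise. The expected utility of player $i$ is therefore
\begin{align*}
\tilde u_i&=\mu_i^Sr^S+\lambda_i^Rf_i(x),\\
f_i(x)&=r^R(x)(1-p(x))-h_ir^S .
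\end{align*}
We denote this game by $\Gamma$.

\begin{definition}[\bit{Pure Nash Equilibrium}]
A best response of player $i$ is a rate in $[0,\mu_i^R]$ that maximizes $\tilde u_i$ when the other rates are fixed. A PNE is a profile in which every player uses a best response.
\end{definition}

\subsection{The Game in Terms of Loads}

Call $y_i=a_i\lambda_i^R$ the \emph{load} of player $i$, and set
\[
M=\mu_T^S,\qquad c_i=a_i\mu_i^R=\mu_i^S+\mu_i^R,\qquad k_i=h_ir^S>0 .
\]
Then $y_i\in[0,c_i]$ and $\sum_ic_i>M$. The total load is $Y=\sum_iy_i=M-x$. Let
\[
G(Y)=r^R(M-Y)\bigl(1-p(M-Y)\bigr)
\]
be the expected return per reviewed task. In these variables,
\begin{equation}\label{eq:utility}
\tilde u_i=\mu_i^Sr^S+\frac{1}{a_i}\,y_i\bigl(G(Y)-k_i\bigr).
\end{equation}
We write $u^+=\max\{u,0\}$.

\section{Existence and Uniqueness of PNE}\label{sec:pne}

The assumptions are those of~\cite{gupta}.

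\begin{itemize}
\item[(A1)] On $[0,M]$, the function $r^R$ is continuously differentiable, strictly decreasing and strictly concave, and $r^R(M)=0$.
\item[(A2)] The probability $p$ is continuous and equals $1$ for $x\le0$. On $(0,M]$ it is continuously differentiable, non-increasing and convex.
\item[(A3)] A player who reviews alone and at full capacity has a positive incentive, i.e., $G(c_i)>k_i$ for every $i$.
\end{itemize}

\begin{remark}\label{rem:foc}
When all other loads are zero, player $i$ maximizes $t(G(t)-k_i)$ over $t\in[0,c_i]$. Since $G(0)=0$, this function starts at zero with negative slope, and by (A3) it is positive at $c_i$. Hence it is not quasi-concave. The zero profile satisfies every player's first-order condition, yet it is not a PNE.
\end{remark}

\begin{theorem}[\bit{Existence and uniqueness of PNE}]\label{thm:pne}
Under (A1)--(A3), the game $\Gamma$ has exactly one PNE.
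\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:pne}.
\end{proof}

The proof identifies the equilibrium total load as the zero of a continuous increasing function, so it can be found by bisection. It also yields the description of the PNE in~\cite[Corollary~1 and Proposition~1]{gupta}. Let $\overline x\in(0,M)$ be the common maximizer of the functions $f_i$, which is unique by Lemma~\ref{lem:shape} in Appendix~\ref{app:pne}.

\begin{corollary}[\bit{Structure of PNE}]\label{cor:structure}
Under (A1)--(A3), let $\lambda^{R*}$ be the PNE and $x^*$ its slackness.
\begin{enumerate}
\item[(i)] We have $0<x^*<\overline x$ and, for every $i$, $\frac{df_i}{dx}(x^*)>0$ and
\[
\lambda_i^{R*}=\min\Bigl\{\mu_i^R,\ \frac{f_i(x^*)^+}{a_i\frac{df_i}{dx}(x^*)}\Bigr\}.
\]
\item[(ii)] If $\lambda_i^{R*}<\mu_i^R$ and $j>i$, then $a_j\lambda_j^{R*}\le a_i\lambda_i^{R*}$ and $\lambda_j^{R*}\le\lambda_i^{R*}$. In particular, $\lambda_i^{R*}=0$ implies $\lambda_j^{R*}=0$.
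\end{enumerate}
\end{corollary}
\begin{proof}
The proof is in Appendix~\ref{app:structure}.
\end{proof}

\section{Convergence to the Nash Equilibrium}\label{sec:conv}

In \emph{sequential best response dynamics}, one player at each step replaces her rate by a best response to the current rates of the others.

\begin{definition}[\bit{Best response potential}~\cite{voorneveld}]
A function $\phi$ of the profile is a best response potential if, for each player and any fixed strategies of the others, her best responses are exactly the maximizers of $\phi$ in her own strategy.
\end{definition}

\begin{theorem}[\bit{Convergence}]\label{thm:conv}
Under (A1)--(A3), the game $\Gamma$ has a continuous best response potential. Sequential best response dynamics converge to the PNE from every initial profile, provided that every player moves infinitely often.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:conv}.
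\end{proof}

In~\cite{gupta}, a potential is obtained by citing general results on aggregative games~\cite{dubey,jensen}. Ours is the construction behind those results (see~\cite{kukushkin}, which also credits Huang), written with replacement functions in place of best responses. In this form one inequality gives both parts of the theorem.

Convergence of simultaneous best responses is also asserted in~\cite[Section~IV]{gupta}. If this means that all players switch to their exact best responses at every step, it fails; see Section~\ref{sec:example}.

\section{Social Welfare and Inefficiency of PNE}\label{sec:social}

\subsection{Social Welfare}

The social welfare is
\begin{equation}\label{eq:welfare}
\Psi=\sum_i\tilde u_i=(M-Y)r^S+\lambda_T^R\bigl(r^S+G(Y)\bigr).
\end{equation}
It is continuous on a compact set of profiles, so it has a maximizer. Fix any maximizer. We mark quantities evaluated there by $\circ$, and quantities evaluated at the PNE by $*$.

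\subsection{Inefficiency of the PNE}

The three measures of~\cite{gupta} compare welfare, total review rate and latency:
\[
\mathrm{PoA}=\frac{\Psi^\circ}{\Psi^*},\qquad
\eta_{TRI}=\frac{\lambda_T^{R\circ}}{\lambda_T^{R*}},\qquad
\eta_{LI}=\frac{Y^*}{Y^\circ}.
\]

\begin{theorem}[\bit{Bounds on inefficiency}]\label{thm:bounds}
Under (A1)--(A3),
\begin{gather}
\eta_{TRI}<\frac{\mu_T^Sa_N}{(\mu_T^S-\overline x)a_1},\qquad
\eta_{LI}<\frac{\mu_T^S}{\mu_T^S-\overline x},\label{eq:eta}\\
\mathrm{PoA}<\frac{(\mu_T^S+N\overline x)\,a_N}{\mu_T^S-\overline x}.\label{eq:poa}
\end{gather}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:bounds}.
\end{proof}

The bounds~\eqref{eq:eta} appear in~\cite[Theorem~3]{gupta} under the additional hypothesis
\begin{equation}\label{eq:extra}
\min_i\mu_i^S>\frac{\mu_T^Sh_N}{N(1+h_N)},
\end{equation}
which we do not need. Under the same hypothesis, that theorem asserts~\eqref{eq:poa} without the term $N\overline x$. We show next that this assertion is false.

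\section{An Illustrative Example}\label{sec:example}

We take the return and the probability from the exponential family of~\cite[Example~1]{gupta}. For $N\ge4$ and $x\in[0,1]$, let
\begin{gather*}
\mu_i^S=\mu_i^R=\frac1N,\qquad r^S=\frac1{2N},\\
r^R(x)=1-e^{x-1},\qquad p(x)=e^{-x}.
\end{gather*}
Then $M=1$, $a_i=2$, $c_i=2/N$ and $k_i=r^S$, and (A1), (A2) and~\eqref{eq:extra} hold. On $[0,1]$,
\[
G(Y)=(1-e^{-Y})(1-e^{Y-1}),\quad G'(Y)=e^{-Y}-e^{Y-1}.
\]
Thus $G$ is concave, $|G'|<1$, $\overline x=1/2$, and $G(1/2)=0.1548\ldots>1/7$. Concavity gives
\[
G(2/N)\ge\frac4N\,G(1/2)>\frac{4}{7N}>r^S,
\]
so (A3) holds too.

\emph{Price of anarchy.} By Corollary~\ref{cor:structure}, all equilibrium loads equal $Y^*/N$, which lies in $(0,1/N)$. The interior first-order condition gives $G(Y^*)-r^S=(Y^*/N)|G'(Y^*)|<1/N$. Hence
\[
\Psi^*=r^S+\frac{Y^*}{2}\bigl(G(Y^*)-r^S\bigr)<\frac1N .
\]
By~\eqref{eq:welfare}, the profile with all loads equal to $1/(2N)$ has $\Psi>G(1/2)/4>1/28$. Together with~\eqref{eq:poa}, this yields
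\[
\frac{N}{28}<\mathrm{PoA}<2N+4 .
\]
The bound asserted in~\cite{gupta} is $\mathrm{PoA}<4$, which fails for every $N\ge112$.

The error arises in~\cite[Lemma~6]{gupta}, where a player's utility is differentiated as though all players changed their rates together. That calculation gives the condition for a social optimum, which differs from the equilibrium condition by a factor of $N$. It plays no part in the proof of existence and uniqueness there.

\emph{Simultaneous updates.} If all other loads are zero, the unique best response is $c_i$, because $G$ increases on $[0,c_i]$ and $G(c_i)>k_i$. If all others are at capacity, their total load is $2(N-1)/N>M$, and the unique best response is $0$. Simultaneous best responses started at the zero profile therefore alternate between these two profiles. Such overshooting is familiar from Cournot competition~\cite{theocharis}.

\section{Conclusions and Future Directions}

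Under (A1)--(A3), the equilibrium conditions of $\Gamma$ reduce to one monotone scalar equation, which gives existence, uniqueness and the structure of the PNE together. The same reduction leads to short proofs of sequential convergence and of the inefficiency bounds. The equilibrium total load is within a factor $\mu_T^S/(\mu_T^S-\overline x)$ of the optimal one, but welfare can be smaller by a factor proportional to $N$. It would be useful to determine the best constant in~\eqref{eq:poa}, and to characterize the rewards for which the PoA stays bounded as the team grows.

\appendix

\subsection{Proof of Theorem~\ref{thm:pne} [Existence and uniqueness of PNE]}\label{app:pne}

By (A1) and (A2), $G$ is continuous on $[0,\infty)$ and vanishes at $0$ and on $[M,\infty)$.

\begin{lemma}[\bit{Shape of the return}]\label{lem:shape}
Under (A1)--(A3), $G'$ is continuous and strictly decreasing on $[0,M)$, and it vanishes at a point $m\in(0,M)$.
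\end{lemma}
\begin{proof}
Write $G=\rho q$, with $\rho(Y)=r^R(M-Y)$ and $q(Y)=1-p(M-Y)$. On $[0,M]$ the function $q$ is non-negative, non-increasing, concave and, by (A3), not identically zero. So $q>0$ on $[0,M)$. On this interval $\rho'$ is positive and strictly decreasing, while $\rho$ and $-q'$ are non-negative and non-decreasing. Hence the continuous function $G'=\rho'q-\rho\cdot(-q')$ is strictly decreasing. Rolle's theorem gives $m$.
\end{proof}

Thus $m=M-\overline x$ is the unique maximizer of $G$. Define the replacement function of player $i$ by
\[
R_i(Y)=\begin{cases}
c_i, & 0\le Y\le m,\\[2pt]
\min\Bigl\{c_i,\ \dfrac{(G(Y)-k_i)^+}{|G'(Y)|}\Bigr\}, & m<Y<M,\\[6pt]
0, & Y\ge M.
\end{cases}
\]
On $(m,M)$ the numerator is non-increasing and the denominator is positive and increasing. The fraction tends to $+\infty$ as $Y\downarrow m$, since $G(m)\ge G(c_i)>k_i$. It is zero near $M$, since $G(M)=0<k_i$. Therefore \emph{$R_i$ is continuous and non-increasing on $[0,\infty)$}.

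\begin{lemma}[\bit{Best response}]\label{lem:br}
Under (A1)--(A3), let the other players have total load $s\ge0$. Then player $i$ has exactly one best response load, and it is the only solution $t\in[0,c_i]$ of
\begin{equation}\label{eq:br}
t=R_i(s+t).
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:utility}, the player maximizes the continuous function $v(t)=t(G(s+t)-k_i)$ on $[0,c_i]$, so a maximizer exists. Equation~\eqref{eq:br} has at most one solution, because $R_i$ is non-increasing. It is therefore enough to show that every maximizer $t$ satisfies~\eqref{eq:br}. Put $Y=s+t$. If $Y<M$, then
\[
v'(t)=G(Y)-k_i+tG'(Y).
\]

\noindent\textbf{Case 1:} $Y\le m$. If $c_i\le Y$, then $G(Y)\ge G(c_i)>k_i$. If $c_i>Y$, then $c_i-s\in(0,c_i]$ is feasible, so $v(t)\ge v(c_i-s)>0$ by (A3), and again $G(Y)>k_i$. As $G'(Y)\ge0$, we get $v'(t)>0$, which forces $t=c_i$.

\smallskip
\noindent\textbf{Case 2:} $m<Y<M$. Here $v'(t)$ has the sign of $g-t$, where $g=(G(Y)-k_i)/|G'(Y)|$. So $t<g$ forces $t=c_i$, and $t>g$ forces $t=0$. Hence $t=\min\{c_i,g^+\}$.

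\smallskip
\noindent\textbf{Case 3:} $Y\ge M$. Here $-k_it=v(t)\ge v(0)=0$, so $t=0$.

\smallskip
In each case $t=R_i(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pne}]
By Lemma~\ref{lem:br}, a profile $y$ with total load $Y$ is a PNE if and only if $y_i=R_i(Y)$ for all $i$. The PNEs thus correspond one-to-one to the zeros of
\[
H(Y)=Y-\sum_iR_i(Y),\qquad Y\ge0 .
\]
This function is continuous and strictly increasing, with $H(m)=m-\sum_ic_i<0$ and $H(M)=M>0$. It has exactly one zero $Y^*$, and $m<Y^*<M$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:structure} [Structure of PNE]}\label{app:structure}

Since $f_i(x)=G(M-x)-k_i$, statement (i) restates $m<Y^*<M$ and $y_i^*=R_i(Y^*)$. If $y_i^*<c_i$ and $j>i$, then $k_j\ge k_i$ gives
\[
y_j^*\le\frac{(G(Y^*)-k_j)^+}{|G'(Y^*)|}\le\frac{(G(Y^*)-k_i)^+}{|G'(Y^*)|}=y_i^* .
\]
Together with $a_j\ge a_i$, this proves (ii).\hfill$\square$

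\subsection{Proof of Theorem~\ref{thm:conv} [Convergence]}\label{app:conv}

Define
\[
\phi(y)=\sum_i\int_0^\infty\min\{y_i,R_i(\xi)\}\,d\xi-\frac{Y^2}{2}.
\]
Each $R_i$ vanishes beyond $M$, so $\phi$ is finite and continuous.

\begin{lemma}[\bit{Potential inequality}]\label{lem:potential}
Under (A1)--(A3), let $w,z$ be load profiles with totals $W,Z$. If $z_i=R_i(Z)$ for every $i$ with $w_i\ne z_i$, then
\[
\phi(z)-\phi(w)\ge\tfrac12(W-Z)^2 .
\]
\end{lemma}
\begin{proof}
Take $i$ with $w_i\neq z_i$ and consider the difference $\min\{w_i,R_i(\xi)\}-\min\{z_i,R_i(\xi)\}$. For $\xi\le Z$ we have $R_i(\xi)\ge z_i$, so it is at most $w_i-z_i$. For $\xi>Z$ we have $R_i(\xi)\le z_i$, so it is at most $0$. Integrating and summing over these $i$,
\begin{align*}
\phi(w)-\phi(z)&\le(W-Z)Z-\tfrac12(W^2-Z^2)\\
&=-\tfrac12(W-Z)^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
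If $z$ arises from $w$ by a best response of player $i$, then Lemmas~\ref{lem:br} and~\ref{lem:potential} give $\phi(z)-\phi(w)\ge\frac12(z_i-w_i)^2$. Her best response is thus the unique maximizer of $\phi$ in her own load, and $\phi$ is a best response potential.

Along a trajectory $(y^n)$ of the dynamics, $\phi$ is non-decreasing and bounded. Hence the step sizes tend to zero, and $\phi$ has the same value at all limit points. Let $y^{n_\ell}\to z$, and suppose that $B=\{i:z_i\ne R_i(Z)\}$ is non-empty.

Let $y^{n'_\ell}$ be the first profile after $y^{n_\ell}$ that results from a move by a member of $B$. Passing to a subsequence, we may assume that this member is a fixed player $j$ and that $y^{n'_\ell}\to w$. Lemma~\ref{lem:br} and the continuity of $R_j$ give $w_j=R_j(W)$. On $B$, the profiles $y^{n_\ell}$ and $y^{n'_\ell}$ differ by a single step, so $w$ and $z$ agree on $B$. Lemma~\ref{lem:potential} therefore applies, and $\phi(w)=\phi(z)$ yields $W=Z$. But then $z_j=w_j=R_j(Z)$, contradicting $j\in B$.

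So $B$ is empty and every limit point is the PNE. By compactness, the trajectory converges to it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds} [Bounds on inefficiency]}\label{app:bounds}

\noindent\textbf{Step 1:} \textit{The optimal total load satisfies $m\le Y^\circ<M$.}

By~\eqref{eq:utility}, a profile with $Y\ge M$ has $\Psi\le Mr^S$, whereas $(c_1,0,\dots,0)$ has $\Psi>Mr^S$ by (A3). So $Y^\circ<M$.

In a profile with $Y<m$, some player has $y_i<c_i$. Raise her load until it reaches $c_i$ or the total reaches $m$. The new total $\hat Y$ satisfies $\hat Y=m$ or $c_i\le\hat Y\le m$, so $G(\hat Y)\ge G(c_i)>k_i$. Also $G(\hat Y)>G(Y)$. By~\eqref{eq:utility}, player $i$ gains strictly and nobody loses. So $Y^\circ\ge m$.

\medskip
\noindent\textbf{Step 2:} \textit{The bounds~\eqref{eq:eta} hold.}

Every profile satisfies $Y/a_N\le\lambda_T^R\le Y/a_1$. Step~1 and $m<Y^*<M$ give
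\[
\eta_{TRI}\le\frac{Y^\circ a_N}{Y^*a_1}<\frac{Ma_N}{ma_1},\qquad
\eta_{LI}<\frac Mm .
\]

\medskip
\noindent\textbf{Step 3:} \textit{The bound~\eqref{eq:poa} holds.}

Let $D=|G'(Y^*)|$. Summing $y_i^*=R_i(Y^*)\le G(Y^*)/D$ over $i$ gives $D\le NG(Y^*)/Y^*$. Since $G$ is concave on $[0,M]$ and $(Y^*-m)/Y^*<\overline x/M$,
\[
G(m)\le G(Y^*)+D(Y^*-m)\le\theta\,G(Y^*),
\]
where $\theta=1+N\overline x/M$. From~\eqref{eq:welfare}, using $\lambda_T^{R\circ}\le Y^\circ<M$ and $\lambda_T^{R*}>m/a_N$, we obtain
\begin{align*}
\Psi^\circ&\le M\bigl(r^S+G(m)\bigr)\le\theta M\bigl(r^S+G(Y^*)\bigr),\\
\Psi^*&>\frac{m}{a_N}\bigl(r^S+G(Y^*)\bigr).
\end{align*}
Hence $\mathrm{PoA}<\theta Ma_N/m$, which is~\eqref{eq:poa}.\hfill$\square$

\end{document}
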